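\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ADV}{\mathrm{ADV}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\ph}{\varphi}
\def\cost{\texttt{cost}}

\title{Online Line Aggregation with Deadlines:\\
Asymptotically Tight Learning-Augmented Tradeoffs\\ without Clairvoyance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online line aggregation with deadlines when a feasible solution is revealed online as advice.
For $\lambda\in(0,1]$, we ask how robust an algorithm can be if it must cost at most $1+\lambda$ times the advice, for every feasible advice.
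Lu (2026) achieved robustness $1+9/\lambda$ and left the optimal trade-off open.
Lu's algorithms are non-clairvoyant: they learn a deadline only when a pending request reaches it.
For deterministic non-clairvoyant algorithms, we prove that the optimal robustness is $\ph/\lambda+O(1)$, where $\ph\approx1.618$ is the golden ratio.
For randomized non-clairvoyant algorithms against an oblivious adversary, we prove that it is $\Theta(1/\sqrt\lambda)$.
For deterministic algorithms that see deadlines at release, we prove a lower bound of $\psi(1+1/\lambda)$, where $\psi\approx1.466$ satisfies $\psi^3=\psi^2+1$.
In that model the leading constant therefore lies between $\psi$ and $\ph$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Many systems reduce their costs by handling several jobs in one action.
A truck sent to a distant customer can make deliveries on the way, and a message passed along a chain of sensors can collect data from every node.
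In \emph{line aggregation with deadlines} (LAD), requests appear over time on a half-line, and each must be served within its own time window.
For a price of $y$, an algorithm can serve everything that is waiting within distance $y$ of the origin.

LAD is the case of multi-level aggregation~\cite{mlap} in which the tree is a path.
Its optimal competitive ratio is $4$ for deterministic algorithms~\cite{new} and $e$ for randomized algorithms~\cite{lu}.
The same two numbers are optimal for online bidding~\cite{bidding}.

A learning-augmented algorithm also receives untrusted advice~\cite{lv,psk}, which may take the form of a feasible solution~\cite{bms}.
Its \emph{consistency} then compares its cost with the advice, and its \emph{robustness} compares its cost with the optimum.
Lu~\cite{lu} introduced this setting for LAD, after related work on delay costs~\cite{delays}.
After rescaling its parameter, Lu's deterministic algorithm is $(1+\lambda)$-consistent and $(1+9/\lambda)$-robust.
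The consistency guarantee of Lu's randomized algorithm always exceeds $e-1$.
That paper gives no lower bound on the trade-off.
It asks for the optimal one, and in particular for the effect of randomization at consistency close to $1$.

A natural guess is that LAD again behaves like online bidding.
There, Angelopoulos et al.~\cite{untrusted} showed that the optimal deterministic robustness at consistency $1+\lambda\le2$ is $(1+\lambda)(1+1/\lambda)$, which has leading term $1/\lambda$.
We show that this guess is false.

To state the results, we distinguish two kinds of algorithms, as in~\cite{lux,dfu}.
A \emph{clairvoyant} algorithm learns each deadline when the request is released.
A \emph{non-clairvoyant} algorithm learns a deadline only when it is reached, and only if the request is still pending.
All online algorithms in~\cite{lu} are non-clairvoyant, including those that attain the optimal ratios $4$ and $e$.

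\begin{table}[t]
\centering
\caption{Robustness at consistency $1+\lambda$, for $\lambda\in(0,1]$. Here $\ph\approx1.618$ and $\psi\approx1.466$ are the positive roots of $\ph^2=\ph+1$ and $\psi^3=\psi^2+1$.}
\label{tab:results}
\small
\begin{tabular}{@{}llll@{}}
\toprule
Setting & Lower bound & Upper bound & Theorems\\
\midrule
Deterministic, non-clairvoyant & $\ph(1+1/\lambda)$ & $\ph(1+1/\lambda)+70$ & \ref{thm:det-upper}, \ref{thm:det-lower}\\
Deterministic, clairvoyant & $\psi(1+1/\lambda)$ & $\ph(1+1/\lambda)+70$ & \ref{thm:det-upper}, \ref{thm:det-lower}\\
Randomized, non-clairvoyant & $1/(12\sqrt\lambda)$ & $460/\sqrt\lambda$ & \ref{thm:rand-upper}, \ref{thm:rand-lower}\\
\bottomrule
\end{tabular}
\end{table}

In this paper, we determine how far Lu's trade-offs can be improved by non-clairvoyant algorithms as $\lambda\to0$; see Table~\ref{tab:results}.
For deterministic algorithms, the leading constant drops from $9$ to the golden ratio and no further, and our bounds differ only by an additive constant.
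For randomized algorithms, the optimal order is $1/\sqrt\lambda$.
We also prove a lower bound for all deterministic algorithms, including clairvoyant ones, which exceeds the bidding trade-off whenever $\lambda<\psi-1$.
For clairvoyant algorithms, a factor $\ph/\psi<1.105$ remains between our leading constants.
All our lower bounds use Lu's definition of consistency, which applies to every feasible advice, optimal or not.

The deterministic lower bounds exploit two expenses that robustness requires.
An algorithm must sometimes stop short of a long advised service, which may be unnecessary.
It must also sometimes go beyond the advice, which may advance in tiny steps.
Our adversary makes the algorithm pay both expenses against a single offline service.
The matching algorithm keeps a global budget and uses the grid of powers of $\ph$.

Several ingredients come from earlier work.
Lemma~\ref{lem:group} is the charging argument of~\cite{lu}, and the geometric sequence of attempts below an advised location follows the bidding strategy of~\cite{untrusted}.
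Nesting new deadlines before old ones is the device behind the lower bounds in~\cite{new,lu}.
The randomized problem has the one-sided feedback of apple tasting~\cite{apple}.
A deviation of size $\delta$ made with probability $\delta$ costs only $\delta^2$; this observation also yields a square root in aggregation with maximum delay~\cite{maxdelay}.

Section~\ref{sec:prelim} fixes the model and gives a simple baseline.
Sections~\ref{sec:det} and~\ref{sec:rand} treat deterministic and randomized algorithms, each with an upper bound followed by a lower bound.
Section~\ref{sec:conclusion} lists the remaining questions.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Line Aggregation with Deadlines}

An instance is a finite set of requests $r=(\tau,x,d)$ with release time $\tau$, location $x>0$, and deadline $d\ge\tau$.
A service $(t,y)$ costs $y$ and \emph{covers} $r$ if $\tau\le t\le d$ and $x\le y$.
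A feasible solution is a finite set of services that covers every request.
We write $\OPT$ for an optimal solution and $L$ for the largest request location.
Some service of $\OPT$ has location at least $L$, so $L\le\cost(\OPT)$.

An online algorithm sees the location of a request at its release and may serve at any time.
A released request that it has not served is \emph{pending}.
Simultaneous deadlines are processed one at a time.
A request that is pending when its deadline is processed is a \emph{trigger}.
A non-clairvoyant algorithm is told of each trigger at that moment and receives no other information about deadlines.

\subsection{Advice}

The advice $\ADV$ is a feasible solution with at most one service at each time.
We call its services \emph{suggestions}.
Each suggestion is revealed at its own time.
At equal times, releases come first, then the suggestion, and then deadlines.
A request \emph{belongs} to the first suggestion that covers it.

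Our algorithms shorten each suggestion to the largest location released so far, and ignore it if nothing has been released.
This keeps the advice feasible and does not increase its cost.
In the upper bounds we may therefore assume that every suggestion is at most $L$.

\subsection{Performance Guarantees}

As in~\cite{lu}, an algorithm $\cA$ is \emph{$C$-consistent} and \emph{$R$-robust} if
\[
\E[\cost(\cA)]\le C\cdot\cost(\ADV)
\qquad\text{and}\qquad
\E[\cost(\cA)]\le R\cdot\cost(\OPT)
\]
for every instance and every feasible advice.
Both are fixed independently of the random choices of $\cA$.

\subsection{A Baseline Algorithm}

Fix an execution of an algorithm, and assign every trigger to one service of $\OPT$ that covers it.
The triggers assigned to the same service form a \emph{group}, which we list in processing order.

\begin{lemma}
\label{lem:group}
When a trigger is processed, all later triggers of its group are pending.
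If $q\in(1,2]$ and every trigger at $x$ is answered by a service with location in $[qx,qx/(q-1)]$, then these services cost at most $\frac{2q}{q-1}\cost(\OPT)$ in total.
\end{lemma}

\begin{proof}
All triggers in the group of $(s,y)$ are released by time $s$, and none has a deadline before $s$.
This gives the first claim.
Let their locations be $x_1,\dots,x_n\le y$, and let the answering services be at $c_1,\dots,c_n$.
The first claim implies $x_{i+1}>c_i\ge qx_i$.
Hence $\sum_{i<n}c_i\le\sum_{i\ge2}x_i\le qy/(q-1)$.
Since also $c_n\le qy/(q-1)$, summing over the groups proves the second claim.
\end{proof}

\begin{theorem}
\label{thm:baseline}
For every $\lambda\in(0,1]$, there is a deterministic non-clairvoyant algorithm that is $(1+\lambda)$-consistent and $(3+4/\lambda)$-robust.
\end{theorem}

\begin{proof}
Let $q=\sqrt{1+\lambda}$ and $Q=q/(q-1)\ge q$.
For a trigger at $x$ that belongs to a suggestion $a$, let $g$ be the smallest of $a,a/Q,a/Q^2,\dots$ that is at least $x$.
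The algorithm serves at $\max\{qx,g\}\in[qx,Qx]$.
By Lemma~\ref{lem:group}, its robustness is at most $2Q=2(q^2+q)/\lambda\le3+4/\lambda$.

All triggers belonging to $a$ are released before the first of them is processed, so they use distinct values of $g$.
Each costs at most $qg$, for a total of at most $qaQ/(Q-1)=(1+\lambda)a$.
\end{proof}

\section{Learning-Augmented Deterministic Algorithms}
\label{sec:det}

We first give an algorithm with leading constant $\ph$.
We then show that this constant is optimal without clairvoyance, and that clairvoyance cannot bring it below $\psi$.

\subsection{A Golden-Ratio Algorithm for LAD}

Let $\rho=1+1/\lambda$.
If $\rho<\ph^7$, we use the baseline algorithm.
Otherwise, define the integer $m\ge5$ and the number $\eta<0.1$ by
\[
\ph^{m+2}\le\rho<\ph^{m+3},
\qquad
\eta=\frac1{\ph^m-1}.
\]
For $k\in\mathbb Z$, let $b_k=\ph^k$.
The \emph{level} of a location $x$ is $H(x)=\min\{k:b_k\ge x\}$.
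We will use
\begin{equation}
\label{eq:grid}
b_k-b_{k-1}=b_{k-2},
\qquad
\sum_{i\le k}b_i=\ph^2b_k,
\qquad
\sum_{i\ge1}b_{k-im}=\eta b_k=(1+\eta)b_{k-m}\le b_{k-m+1}.
\end{equation}

The algorithm either follows a suggestion at once or postpones it by opening a \emph{ticket}.
A ticket $P$ has a height $a_P$ and a level $j_P=H(a_P)$.
While $P$ is open, triggers far below it may be answered by \emph{probes} at $b_{j_P-m},b_{j_P-2m},\dots$.
We write $p_P$ for the cost of the probes made for $P$ so far.

Let $A$ be the cost paid so far, and let $V$ be the cost of the suggestions seen so far.
The \emph{committed cost} is
\[
B=A+\sum_{P\text{ open}}\bigl((1+\eta)b_{j_P}-p_P\bigr).
\]
The algorithm also marks the levels at which triggers occur.
The operation $\textsc{Serve}(c)$ removes the mark of every level $k$ with $b_{k+1}\le c$.
It then serves at the minimum of $c$ and the largest location released so far.
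This clears all pending requests in $[0,c]$ at cost at most $\min\{c,L\}$.
Algorithm~\ref{alg:golden} gives the full procedure, which starts with no tickets and no marks.

\begin{algorithm}[ht]
\caption{Deterministic non-clairvoyant algorithm for LAD}
\label{alg:golden}
\begin{algorithmic}[1]
\Statex \textbf{On a suggestion $a$} (already included in $V$):
\State Close all tickets of level at most $H(a)+m-2$
\State Let $a^*$ be the maximum of $a$ and their heights, and let $j=H(a^*)$
\If{level $j-m$ is marked}
  \State $\textsc{Serve}(a^*)$ \Comment{marked service}
\ElsIf{$B+(1+\eta)b_j>(1+\lambda)V$}
  \State $\textsc{Serve}(a^*)$ \Comment{forced service}
\Else
  \State Open a ticket of height $a^*$
\EndIf
\Statex \textbf{On a trigger at $x$}, with $\ell=H(x)$:
\State Mark level $\ell$
\If{some open ticket of level at most $\ell+m$ has height at least $x$}
  \State Close all tickets of level at most $\ell+m$, and let $P$ be the highest of them
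  \State $\textsc{Serve}(\max\{a_P,b_\ell\})$
\Else
  \State Let $P$ be the lowest open ticket of height at least $x$
  \State Let $c$ be the smallest of $b_{j_P-m},b_{j_P-2m},\dots$ that is at least $x$
  \State $\textsc{Serve}(c)$, and add its cost to $p_P$ \Comment{probe}
\EndIf
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:det-upper}
For every $\lambda\in(0,1]$, there is a deterministic non-clairvoyant algorithm for LAD that is $(1+\lambda)$-consistent and $\bigl(\ph(1+1/\lambda)+70\bigr)$-robust.
\end{theorem}

We begin with the invariants of Algorithm~\ref{alg:golden}.

\begin{lemma}
\label{lem:invariants}
Algorithm~\ref{alg:golden} is well defined, and it answers every trigger of level $\ell$ by $\textsc{Serve}(c)$ with $b_\ell\le c\le b_{\ell+m}$.
After every event, the following hold.
\begin{enumerate}
\item[(a)] In order of opening, the levels of consecutive open tickets decrease by at least $m-1$.
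\item[(b)] If a pending request at $x$ has been covered by a suggestion, then some open ticket of height at least $x$ was opened after its release.
\item[(c)] No ticket uses the same probe twice. In particular, $p_P\le\eta b_{j_P}<a_P$.
\item[(d)] $A\le B\le(1+\lambda)V$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on the events.
A new ticket has either level $H(a)$ or the level of a ticket that was just closed.
In both cases, every remaining ticket is at least $m-1$ levels higher, which gives (a).
Every suggestion and every closed ticket is replaced by a service or a new ticket that is at least as high, which gives (b).

A trigger has been covered by the advice, so (b) provides a ticket of height at least $x$.
In the probe branch we have $j_P>\ell+m$, so the probe exists and lies in $[b_\ell,b_{\ell+m-1}]$.
In the other branch, $b_\ell\le\max\{a_P,b_\ell\}\le b_{j_P}\le b_{\ell+m}$.

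By (a), the ticket $P$ chosen for a probe is the most recent open ticket of height at least $x$.
By (b), the trigger was released before $P$ was opened.
It therefore lies beyond all earlier probes of $P$.
Together with~\eqref{eq:grid}, this gives (c), and hence $A\le B$.

A probe leaves $B$ unchanged, and closing $P$ lowers $B$ by at least $b_{j_P}$.
Thus no trigger increases $B$.
A suggestion $a$ that leads to a marked or forced service increases $B$ by at most $a$, and it increases $V$ by $a$.
A ticket is opened only if (d) remains true.
\end{proof}

To analyze robustness, define the \emph{waste}
\[
W=A+\sum_{P\text{ open}}(a_P-p_P)-V.
\]
Consider a trigger $r$ of level $\ell$.
Let $\ell'$ be the level of the preceding trigger in its group, with $\ell'=-\infty$ and $b_{\ell'}=0$ if there is none.
Lemmas~\ref{lem:group} and~\ref{lem:invariants} give $\ell'<\ell$.
Define the \emph{allowance} of $r$ by
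\[
u(r)=\min\{b_\ell,L\}-b_{\ell'}+2\eta b_\ell.
\]
Since $L>b_{\ell-1}$, we have $u(r)\ge2\eta b_\ell$.
By telescoping and~\eqref{eq:grid}, the allowances in the group of $(s,y)$ sum to at most $\min\{\ph y,L\}+2\ph^3\eta y$.
Some service of $\OPT$ has $y\ge L$, and for it the minimum is at most $\ph y-(\ph-1)L$.
Therefore,
\begin{equation}
\label{eq:allowances}
\sum_r u(r)\le(\ph+2\ph^3\eta)\,\cost(\OPT)-(\ph-1)L.
\end{equation}

\begin{lemma}
\label{lem:waste}
Processing a suggestion does not increase $W$.
Processing a trigger $r$ increases $W$ by at most $u(r)$.
\end{lemma}

\begin{proof}
A suggestion changes $W$ by $a^*-a-\sum_P(a_P-p_P)$, where the sum is over the tickets it closes.
Every term of the sum is positive, so the claim holds if $a^*=a$.
Otherwise, $a^*=a_P$ for a closed ticket $P$, and the change is at most
\[
p_P-a\le b_{j_P-m+1}-a\le b_{H(a)-1}-a<0.
\]

A probe leaves $W$ unchanged.
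Now suppose that a trigger $r$ at location $x$ and level $\ell$ closes tickets.
Let $P$ be the highest of them, let $j=j_P\in[\ell,\ell+m]$, and let $\Delta$ be the change in $W$.
If $j=\ell$, then
\[
\Delta\le\min\{b_\ell,L\}-a_P+p_P\le\min\{b_\ell,L\}-b_{\ell-1}+\eta b_\ell\le u(r).
\]
If $j>\ell$, then $b_\ell<a_P\le L$, and the service costs $a_P$.
Thus
\[
\Delta\le p_P\le(1+\eta)b_{j-m},
\qquad
u(r)=b_\ell-b_{\ell'}+2\eta b_\ell\ge b_{\ell-2}+2\eta b_\ell.
\]
This settles $j\le\ell+m-2$, and two cases remain.

Suppose that $j=\ell+m-1$.
It suffices to show $\ell'\le\ell-2$, since then $u(r)\ge b_{\ell-1}+2\eta b_\ell$.
Assume instead that the preceding trigger $r'$ has level $\ell-1=j-m$.
If $P$ had been open when $r'$ was processed, $r'$ would have closed it.
So $P$ was opened after $r'$ marked level $j-m$, and this mark was removed before $P$ was opened.
Removing it requires $\textsc{Serve}(c)$ with $c\ge b_\ell$.
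By Lemma~\ref{lem:group}, that service would have cleared $r$, a contradiction.

Finally, suppose that $j=\ell+m$.
If $P$ has not used its probe $b_\ell$, then $\Delta\le p_P\le\eta b_\ell\le u(r)$.
Otherwise, $r$ was released after that probe.
By Lemma~\ref{lem:invariants}(b), an open ticket $P'$ of height at least $x$ was opened after $P$.
It is lower than $P$, so it is closed as well.
Moreover,
\[
a_{P'}-p_{P'}\ge(1-\eta\ph)a_{P'}\ge b_{\ell-1}-\eta b_\ell.
\]
Hence $\Delta\le(1+\eta)b_\ell-(b_{\ell-1}-\eta b_\ell)=b_{\ell-2}+2\eta b_\ell\le u(r)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det-upper}]
If $\rho<\ph^7$, Theorem~\ref{thm:baseline} gives robustness $4\rho-1<\ph\rho+70$.
Otherwise, let $\cA$ be Algorithm~\ref{alg:golden}.
Lemma~\ref{lem:invariants} gives feasibility and consistency.
For robustness, split the execution just after its last forced service into a prefix and a suffix.
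If there is no forced service, the prefix is empty.

We first bound the cost of the prefix.
At the last forced service, let $\mathcal P$ consist of the open tickets and the ticket of height $a^*$ that the algorithm declined to open, with probe cost $0$.
With $A$ denoting the cost just before this service, the budget test says
\[
(1+\lambda)V<A+\sum_{P\in\mathcal P}\bigl((1+\eta)b_{j_P}-p_P\bigr).
\]
The waste just after the service is $W=A+\sum_{P\in\mathcal P}(a_P-p_P)-V$.
Since $b_{j_P}<\ph a_P$, it follows that
\[
\lambda V<W+(\ph-1+\eta\ph)\sum_{P\in\mathcal P}a_P.
\]
The separation in Lemma~\ref{lem:invariants}(a) holds for $\mathcal P$, so consecutive heights differ by a factor of at least $\ph^{m-2}$.
As $m\ge5$, their sum is at most $L/(1-\ph^{2-m})\le(1+4\eta)L$.
Using $\eta<0.1$, we obtain $\lambda V<W+(\ph-1+5\eta)L$.
The prefix costs at most $(1+\lambda)V=\rho\lambda V$.
By Lemma~\ref{lem:waste}, this is at most
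\begin{equation}
\label{eq:prefix}
\rho\sum_{r\text{ in the prefix}}u(r)+\rho(\ph-1+5\eta)L.
\end{equation}

We next bound the cost of the suffix, which contains only marked services and answers to triggers.
A marked service of level $j$ costs at most $b_j$ and removes the mark of level $j-m$.
Charge it to the trigger that most recently marked that level.
Each trigger is charged at most once.
At most one prefix trigger per level is charged, so the charges to prefix triggers total at most $\sum_{j\le H(L)}b_j\le\ph^3L$.

Let $r$ be a suffix trigger of level $\ell$.
If $r$ is charged, then its own service did not remove its mark, and so cost less than $b_{\ell+1}$.
Whether or not $r$ is charged, its service and its charge therefore total at most $b_{\ell+m}+b_{\ell+1}$.
They also total at most $2L$.
Recall that $\rho\ge\ph^{m+2}$, and hence $\rho\eta\ge\ph^2$.
If $b_\ell\le L$, then
\[
\rho u(r)\ge\rho b_{\ell-2}+2\rho\eta b_\ell\ge b_{\ell+m}+b_{\ell+1}.
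\]
If $b_\ell>L$, then $\rho u(r)\ge2\rho\eta b_\ell\ge2L$.
Thus the suffix costs at most $\rho\sum_{r\text{ in the suffix}}u(r)+\ph^3L$.

Add this bound to~\eqref{eq:prefix} and apply~\eqref{eq:allowances}.
The terms $\rho(\ph-1)L$ cancel, and $L\le\cost(\OPT)$ gives
\[
\cost(\cA)\le\bigl(\ph\rho+(2\ph^3+5)\rho\eta+\ph^3\bigr)\cost(\OPT).
\]
Since $\rho\eta<\ph^3(1+\eta)<4.7$, the coefficient is less than $\ph\rho+70$.
\end{proof}

\subsection{Deterministic Lower Bounds}

\begin{theorem}
\label{thm:det-lower}
Let $\lambda>0$, and let $\cA$ be a deterministic $(1+\lambda)$-consistent and $R$-robust algorithm for LAD.
Then $R\ge\psi(1+1/\lambda)$.
If $\cA$ is non-clairvoyant, then $R\ge\ph(1+1/\lambda)$.
\end{theorem}

We prove the second bound for a larger class of algorithms, which are told of \emph{every} deadline when it is reached, even if the request has been served.
We call this the case of \emph{hidden deadlines} and set $\beta=\ph$.
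In the clairvoyant case, we set $\beta=\psi$.

In both cases, the information available to $\cA$ does not depend on its services.
We may therefore assume that $\cA$ serves only when a pending request expires, and only once at each such time.
Indeed, we can simulate $\cA$ and postpone its services.
When a pending request expires, we perform the longest postponed service, including those of the current time, and discard the others.
This is feasible and costs no more.

Fix integers $K\ge9$ and $M\ge1$, and let $N=K^2$.
Since $\cA$ is deterministic, we can build the instance while simulating it.
The instance consists of \emph{phases}.
A phase begins with the release of \emph{main} requests at $K,K+1,\dots,N$, followed by the suggestion $N$.
It ends when $\cA$ has served all of them.

A phase is divided into \emph{rounds}.
At the start of a round, let $y$ be the location of the nearest pending main request, and let $z=\lfloor y/\beta\rfloor\ge K/2$.
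We release \emph{auxiliary} requests at $1,\dots,z$.
The round then proceeds in steps.
In each step, let $x$ be the location of the nearest pending request.
We may give a suggestion, after which this request expires and $\cA$ serves.
The round ends when the main request at $y$ has been served.
Each step, round, or phase starts immediately after the preceding one, before any further deadline.
The remaining rules depend on the case.

\begin{itemize}
\item \emph{Hidden deadlines.}
If the request at $x$ is auxiliary, we suggest $x$.
In every step, we fix the deadline of the request at $x$ so that it expires next.
\item \emph{Clairvoyant algorithms.}
Each batch of main or auxiliary requests receives its deadlines at release.
They increase with the location and precede all unexpired deadlines of earlier batches.
The nearest pending request is thus always the next trigger.
If it is auxiliary and $x<y/\psi^2$, we suggest $x$.
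The first time it is auxiliary and $x\ge y/\psi^2$, we give the \emph{closing suggestion} $z$, and the round has no further suggestions.
If $\cA$ serves all auxiliary requests before a closing suggestion is given, the round ends at once.
\end{itemize}

After $M$ rounds in total, we give a final suggestion $N$ and stop releasing requests.
All deadlines that are still unspecified are placed after this suggestion.

For a given round, let $x_1<\dots<x_n$ be the trigger locations and $c_1,\dots,c_n$ the service locations.
Let $v$ be the cost of the round's suggestions.
Write $c_i^+=\lfloor c_i\rfloor+1$.
Set $y'=c_n^+$ if the main request at $y$ was served, and $y'=y$ otherwise.
If the phase continues, $y'$ is the value of $y$ in the next round.

\begin{lemma}
\label{lem:round}
Every round satisfies
\begin{equation}
\label{eq:round}
v+\beta x_n+y'-y\le1+\sum_{i=1}^n c_i^+.
\end{equation}
\end{lemma}

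\begin{proof}
We have $x_1=1$, and $x_{i+1}=c_i^+$ whenever trigger $i+1$ is auxiliary.
Hence, for every auxiliary trigger $p$,
\begin{equation}
\label{eq:telescope}
\sum_{i\le p}x_i=1+\sum_{i<p}c_i^+.
\end{equation}

First consider hidden deadlines, where $y'=c_n^+$.
If the last trigger is auxiliary, then $v=1+\sum_{i<n}c_i^+$ and $\ph x_n\le\ph z\le y$, which gives~\eqref{eq:round}.
Otherwise, $x_n=y$ and $v=1+\sum_{i<n-1}c_i^+$.
Service $n-1$ cleared all auxiliary requests, so $c_{n-1}^+\ge z+1>y/\ph=\ph y-y$.
Again~\eqref{eq:round} follows.

Now consider a clairvoyant algorithm.
If there is no closing suggestion, then $v=1+\sum_{i<n}c_i^+$ and $\psi x_n<y/\psi$.
When $y'=c_n^+$, inequality~\eqref{eq:round} follows from $\psi x_n<y$.
When $y'=y$, it follows from $\psi x_n<z+1\le c_n^+$.

Suppose that the closing suggestion is given in step $p$.
Then $y'=c_n^+$, and~\eqref{eq:telescope} gives $v=1+\sum_{i<p}c_i^+-x_p+z$.
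It remains to prove
\[
z-x_p+\psi x_n-y\le\sum_{p\le i<n}c_i^+.
\]
If the last trigger is auxiliary, the right side is at least $x_n-x_p$.
The claim then follows from $z+(\psi-1)x_n\le\psi z\le y$.
Otherwise, $x_n=y$ and the right side is at least $c_{n-1}^+>z$.
The claim then follows from $(\psi-1)y=y/\psi^2\le x_p$.
\end{proof}

\begin{lemma}
\label{lem:offline}
The advice is feasible, and $\cost(\OPT)\le N+\sum_{\mathrm{rounds}}x_n$.
\end{lemma}

\begin{proof}
Consider the solution that serves at $x_n$ when the auxiliary requests of a round are released, and at $N$ at the time of the final suggestion.
Both this solution and the advice cover every request that expires after the last round.
The advice also covers every main request at the start of its phase.

With hidden deadlines, only triggers expire during a round.
They lie in $[0,x_n]$, and every auxiliary trigger has its own suggestion.

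In the clairvoyant case, first suppose that the last trigger of a round is auxiliary.
The only requests that expire during the round are its own auxiliary requests in $[0,x_n]$, and our solution covers them.
With $x_0=0$, those in $(x_{i-1},x_i]$ expire during step $i$.
They are covered by the suggestion of that step or by an earlier closing suggestion.

If the last trigger is the main request, then every request that expires during the round lies in $[0,y]$ and was released in the current phase.
Our solution covers all of them.
A closing suggestion was given, and the preceding argument applies to the requests that expired before it.
Since $y$ never decreases within a phase, all auxiliary requests released so far in the phase lie in $[0,z]$.
The closing suggestion covers those that expire after it.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det-lower}]
Let $w=\sum_i c_i$ be the cost of a round.
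We have $w\ge z\ge K/2$.
Also, $c_i\ge x_i\ge i$ gives $n\le\sqrt{2w}\le2w/\sqrt K$.
The right side of~\eqref{eq:round} is therefore at most $w+2n\le(1+4/\sqrt K)w$.

Over a completed phase, the terms $y'-y$ sum to at least $N-K$.
They account for the initial suggestion $N$ up to an error of $K$, which is at most $1/K$ times the cost of $\cA$ in that phase.
In an unfinished last phase, these terms are nonnegative, so the error is at most $N$.
Summing~\eqref{eq:round}, adding the final suggestion, and using Lemma~\ref{lem:offline} yields
\[
\cost(\ADV)+\beta\,\cost(\OPT)\le\Bigl(1+\frac5{\sqrt K}\Bigr)\cost(\cA)+(2+\beta)N.
\]
The guarantees of $\cA$ make the left side at least $\bigl(\frac1{1+\lambda}+\frac\beta R\bigr)\cost(\cA)$.
Since $\cost(\cA)\ge MK/2$, letting $M\to\infty$ and then $K\to\infty$ gives
\[
\frac1{1+\lambda}+\frac\beta R\le1.
\]
This is equivalent to $R\ge\beta(1+1/\lambda)$.
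\end{proof}

\section{Learning-Augmented Randomized Algorithms}
\label{sec:rand}

We now show that randomization lowers the optimal non-clairvoyant robustness to $\Theta(1/\sqrt\lambda)$.

\subsection{A Sampling Algorithm for LAD}

Let $k=\lceil\sqrt{2/\lambda}\,\rceil\ge2$ and $\delta=1/(10k)$.
A suggestion in $(2^{j-1},2^j]$ has \emph{class} $j$, and so do the requests that belong to it.
For each class, the algorithm stores a postponed height $h_j$ and a counter $\nu_j$, both initially $0$.
It occasionally tests the advice by deferring two consecutive suggestions of a class.
If two deferred suggestions can be merged, the saving pays for $k$ deferrals.
Algorithm~\ref{alg:sample} gives the details.

\begin{algorithm}[ht]
\caption{Randomized non-clairvoyant algorithm for LAD}
\label{alg:sample}
\begin{algorithmic}[1]
\Statex \textbf{On a suggestion $a$ of class $j$:}
\If{$h_j>0$}
  \State $\nu_j\gets k$ \Comment{the suggestion merges}
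\ElsIf{$\nu_j=0$} \Comment{the suggestion is idle}
  \State With probability $1/k$, independently, set $\nu_j\gets2$ \Comment{it is sampled}
\EndIf
\If{$\nu_j>0$}
  \State $\nu_j\gets\nu_j-1$ and $h_j\gets\max\{h_j,a\}$ \Comment{it is deferred}
\Else
  \State Serve at $a$ \Comment{it is followed}
\EndIf
\Statex \textbf{On a trigger of class $j$ at $x$:}
\If{$x>\delta2^j$}
  \State Serve at $h_j+\delta2^j$, and set $h_j\gets0$ \Comment{flush}
\Else
  \State Serve at $2x$
\EndIf
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:rand-upper}
For every $\lambda\in(0,1]$, Algorithm~\ref{alg:sample} is non-clairvoyant, $(1+\lambda)$-consistent, and $(460/\sqrt\lambda)$-robust against an oblivious adversary.
\end{theorem}

We first identify the suggestions that can be charged directly to $\OPT$.
Fix a class $j$, with suggestions $a_1,\dots,a_n$ at times $t_1<\dots<t_n$.
For $i<n$, a request belonging to $a_i$ is \emph{urgent} if its location exceeds $\delta2^j$ and its deadline is before $t_{i+1}$.
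An index $i\le n-2$ is \emph{justified} if there are urgent requests $r_i$ and $r_i'$, belonging to $a_i$ and $a_{i+1}$ respectively, such that
\begin{enumerate}
\item[(i)] $r_i'$ is released after $t_i$, or
\item[(ii)] the location of $r_i'$ exceeds $a_i+\delta2^j$.
\end{enumerate}
The other indices $i\le n-2$ are \emph{unjustified}.
These notions depend only on the instance and the advice.
Let $J_j$ be the number of justified indices in class $j$.

\begin{lemma}
\label{lem:justified}
$\sum_j2^jJ_j\le120k\,\cost(\OPT)$.
\end{lemma}

\begin{proof}
Assign an index satisfying (i) to a service of $\OPT$ that covers $r_i'$.
Assign every other justified index to a service that covers $r_i$.
Fix a service $(s,y)$ and a class $j$.
The service receives indices of this class only if $2^j<y/\delta=10ky$.
An index of the first kind satisfies $t_i<s<t_{i+2}$, so there are at most two of them.

Suppose that the service receives indices $i$ and $i'\ge i+2$ of the second kind.
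Request $r_{i'}$ is released by time $s<t_{i+1}$, but it belongs to a suggestion later than $a_{i+1}$.
Its location $x$ therefore satisfies
\[
\min\{y,a_{i'}\}\ge x>a_{i+1}>a_i+\delta2^j.
\]
If $y\le2^{j-1}$, this is impossible, so there are at most two indices of the second kind.
If $y>2^{j-1}$, the suggestions at such indices of equal parity increase in steps larger than $\delta2^j$ within $(2^{j-1},2^j]$.
There are then at most $5k$ of each parity.
The total weight assigned to $(s,y)$ is at most
\[
4\sum_{j:\,2^j<10ky}2^j+10k\sum_{j:\,2^j<2y}2^j\le80ky+40ky.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rand-upper}]
Let $\cA$ be Algorithm~\ref{alg:sample}.
A trigger belongs to the first suggestion since its release that reaches its location, so $\cA$ can find its class without clairvoyance.
Every pending request that belongs to a past suggestion of class $j$ has location at most $h_j$.
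Hence a flush serves its trigger, and $\cA$ is feasible.

We first prove robustness.
Every trigger at $x$ is answered in $[(1+\delta)x,(1+\delta)x/\delta]$.
By Lemma~\ref{lem:group}, the total cost $T$ of these answers is at most $(20k+2)\cost(\OPT)$ in every execution.
It remains to bound the followed suggestions, all of which are idle.

Fix a class $j$, and suppose that an unjustified index $i$ is sampled.
We claim that $a_{i+1}$ or $a_{i+2}$ merges.
Both $a_i$ and $a_{i+1}$ are deferred.
If neither merge occurs, there is a flush in $[t_i,t_{i+1})$ and another in $[t_{i+1},t_{i+2})$.
We have $h_j=0$ just before each of the two suggestions, so these flushes are triggered by urgent requests belonging to $a_i$ and $a_{i+1}$, respectively.
The first flush serves at $a_i+\delta2^j$ and does not clear the second trigger.
Thus (i) or (ii) holds, which contradicts the choice of $i$.

In particular, a merge occurs before the next idle suggestion of the class, if there is one.
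Consider the last merge before that idle suggestion.
It begins a run of $k$ deferred suggestions.
Each of them is followed by a flush, because the next suggestion does not merge.
Hence, if class $j$ has $Z_j$ flushes, at most $1+Z_j/k$ unjustified indices are sampled.

Let $U_j$ count the idle unjustified indices.
Each is sampled with conditional probability $1/k$, so $\E[U_j]\le k+\E[Z_j]$.
The followed suggestions of class $j$ cost at most $2^j(J_j+U_j+2)$.
Every flush of class $j$ costs more than $2^{j-1}$, so $\sum_j2^jZ_j\le2T$.
Moreover, the values $2^j$ of the nonempty classes sum to at most $4L$.
Lemma~\ref{lem:justified} now gives
\[
\E[\cost(\cA)]\le3\E[T]+120k\,\cost(\OPT)+4(k+2)L\le(184k+14)\cost(\OPT).
\]
Since $k\le(1+\sqrt2)/\sqrt\lambda$, the coefficient is at most $460/\sqrt\lambda$.

We next prove consistency, one class at a time.
Let $V_j$ be the cost of the $n$ suggestions of class $j$.
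Let $D$, $G$, and $S$ count those that are deferred, merge, and are sampled, respectively.
The counter ensures $D\le kG+2S$.
At a merge, $\max\{h_j,a\}\le h_j+a-2^{j-1}$.
The followed suggestions and the heights $h_j$ at flushes therefore sum to at most $V_j-2^{j-1}G$.

There are at most $D$ flushes, and each pays a further $\delta2^j$.
Every other trigger of the class belongs to a deferred suggestion and lies in $[0,\delta2^j]$.
For a fixed suggestion, the locations of successive such triggers more than double, so their services cost at most $4\delta2^j$ in total.
The cost of class $j$ is thus at most
\[
V_j-2^{j-1}G+5\delta2^j(kG+2S)=V_j+\frac{2^jS}{k}.
\]
Since $\E[S]\le n/k$ and $2^jn\le2V_j$, its expectation is at most $(1+2/k^2)V_j\le(1+\lambda)V_j$.
Summing over the classes proves consistency.
\end{proof}

\subsection{A Matching Randomized Lower Bound}

\begin{theorem}
\label{thm:rand-lower}
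For every $\lambda\in(0,1]$, every $(1+\lambda)$-consistent randomized non-clairvoyant algorithm for LAD has robustness at least $1/(12\sqrt\lambda)$ against an oblivious adversary.
\end{theorem}

\begin{proof}
Let $\delta=\sqrt\lambda$.
The claim is trivial if $\delta>1/2$.
Otherwise, let $n=\lfloor1/(2\delta)\rfloor\ge1/(4\delta)$.
We define two instances with the same releases and advice.
At each time $t=1,\dots,n$, release a request at $\delta$ with deadline $t$ and a request at $1$, and suggest $1$.
The request at $1$ has deadline $t+1/2$ in $I_1$ and deadline $n+1/2$ in $I_2$.
The advice is feasible for both instances and costs $n$.

Let $F$ be the event that the algorithm serves at a location of at least $1$ at each of the times $1,\dots,n$.
As long as it does so, no request at $1$ becomes a trigger, and the two instances look identical.
Thus $F$ has the same probability on both.

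On $I_1$, the algorithm pays at least $1$ in each interval $[t,t+1/2]$.
If $F$ fails, it pays at least $1+\delta$ in one of them.
Consistency gives $\delta(1-\Prb[F])\le\lambda n$, so $\Prb[F]\ge1-n\delta\ge1/2$.
Its expected cost on $I_2$ is therefore at least $n/2$.
For $I_2$, it is feasible to serve at $\delta$ at times $1,\dots,n-1$ and at $1$ at time $n$, which costs at most $3/2$.
The robustness is at least $n/3\ge1/(12\delta)$.
\end{proof}

This proof relies on the deadlines of served requests remaining unobserved.
It does not apply to algorithms that are given those deadlines.

\section{Conclusions}
\label{sec:conclusion}

We studied the robustness of algorithms for LAD that stay within a factor $1+\lambda$ of every feasible advice.
Without clairvoyance, the optimum is $\ph/\lambda+O(1)$ for deterministic algorithms and $\Theta(1/\sqrt\lambda)$ for randomized ones.
Even with clairvoyance, deterministic algorithms cannot attain the trade-off of online bidding when $\lambda<\psi-1$.

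Two questions about deterministic algorithms remain.
The first is the leading constant with clairvoyance, which we have only placed between $\psi$ and $\ph$.
Our two lower bounds differ because an adversary that announces deadlines must supply advice for requests that the algorithm has already served.
The second is the exact non-clairvoyant trade-off for a fixed $\lambda$.
We have not optimized the additive constant $70$, and we do not know whether it can be reduced to $0$ for small $\lambda$.

\end{document}
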